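# Solvability of Adaptive Total Variation Denoising with Rotated Rectangles and Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the quasi-variational inequalities of adaptive image denoising whose local constraint sets are rectangles or boxes steered by the structure tensor of the solution. The available existence theory requires these sets to vary continuously. We show that parallelograms which follow the edge direction cannot do so, whereas hexagons can. For separable smoothing kernels with support radii $s\ge2$ and $m\ge s+3$, the non-square rectangle model of Lenzen et al., for which existence had been asserted, has no solution if the data are locally close to a certain patch. Under Gaussian noise it is solvable only with exponentially small probability. We then consider boxes in dimension $d\ge2$ that are aligned exactly with an eigenbasis, the choice of basis at multiple eigenvalues being part of the solution. For the same kernels and bounded continuous side lengths, this discontinuous model is solvable for all data and all regularization strengths if and only if equal eigenvalues receive equal side lengths.

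**Keywords** Quasi-variational inequalities · anisotropic total variation · structure tensor · non-existence · degree modulo two

## 1 Introduction

Total variation denoising [13] tends to round off corners. A well-known remedy replaces the discs in its dual formulation by rotated rectangles [1] or parallelograms [14]. Lenzen, Becker, Lellmann, Petra and Schnörr [7, 8] proposed to read the orientation of these sets from the structure tensor of the unknown solution, which leads to a quasi-variational inequality (QVI). They proved that the QVI is solvable if the sets depend continuously on the image. Since eigenvectors are discontinuous at multiple eigenvalues, their models turn the estimated direction gradually towards a fixed axis as the eigenvalues approach each other.

The aim of this paper is to determine how far such an existence theory can go. We obtain three results.

First, the continuity hypothesis cannot be met by parallelograms that follow edges, whatever interpolation is used. Among symmetric polygons, six sides are necessary and sufficient (Theorem 1). In particular, the continuity assertions of [8, Props. 2 and 3] are incorrect. The abstract existence result [8, Prop. 1] is not affected.

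Second, the conclusion fails along with the hypothesis. Under a condition on the smoothing kernels (Assumption 1), the rectangle model of [8] with unequal side parameters has no solution, and not even arbitrarily accurate approximate solutions, for an open set of data (Theorem 3). The obstruction is local, so under Gaussian noise it occurs with probability tending to one as the image grows (Corollary 1).

Third, removing the interpolation restores existence, provided the eigenbasis at a multiple eigenvalue is treated as an unknown. The resulting model is discontinuous, and we replace Brouwer's theorem by a parity argument (Theorem 2). Under Assumption 1 this yields a necessary and sufficient condition for the solvability of box models in every dimension $d\ge 2$ (Theorem 4). To our knowledge, neither the non-existence results nor the existence result for these discontinuous models were known.

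Section 2 specifies the problem. Section 3 discusses prior work and continuity, and derives general criteria for existence and non-existence. Section 4 applies them to rectangles and boxes. Two constructions are deferred to the appendix. Numbered statements of [8] refer to the authors' manuscript.

## 2 Problem

We recall the convex denoising problem and then make its constraint sets depend on the solution.

### 2.1 Primal and Dual Formulation

Let $d\ge2$, $\Omega=\{1,\dots,N\}^d$ and $n=|\Omega|$. The gradient of an image $u:\Omega\to\mathbb R$ has components $\partial_ku(x)=u(x+e_k)-u(x)$, set to zero if $x+e_k\notin\Omega$. We put $L=\nabla^\top$. We use the same notation on $\mathbb Z^d$, and $\delta_y$ denotes the unit impulse at $y$.

A *body* is a compact convex set $K=-K\subset\mathbb R^d$ with nonempty interior. Convergence of sets refers to the Hausdorff metric. The support function of $K$ is $\sigma_K$, and $\partial\sigma_K(\xi)$ is the set of maximizers of $\langle\cdot,\xi\rangle$ over $K$. Clearly,

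$$K^j\to K,\quad \xi^j\to\xi,\quad \partial\sigma_{K^j}(\xi^j)\ni p^j\to p\quad\Longrightarrow\quad p\in\partial\sigma_K(\xi).\tag{1}$$

Given data $f$ and bodies $K=(K_x)_{x\in\Omega}$, let

$$S_f(K):=\operatorname*{argmin}_u\Big\{\tfrac12\|u-f\|_2^2+\sum_{x\in\Omega}\sigma_{K_x}(\nabla u(x))\Big\}.$$

Then $u=S_f(K)$ if and only if there is a vector field $p$ with

$$u=f-Lp,\qquad p_x\in\partial\sigma_{K_x}(\nabla u(x))\quad\forall x\in\Omega.\tag{2}$$

With $\mathcal D=\prod_xK_x$, the condition on $p$ is the variational inequality

$$p\in\mathcal D,\qquad\langle L^\top(Lp-f),q-p\rangle\ge0\quad\forall q\in\mathcal D.\tag{3}$$

The sign of $L$ is immaterial because bodies are symmetric.

### 2.2 Solution-Dependent Adaptivity

Let $\kappa$ and $\rho$ be nonnegative kernels of sum one, supported in $[-s,s]^d$ and $[-m,m]^d$. The structure tensor is

$$J_x(u):=T_x(\kappa*u),\qquad T_x(v):=\sum_y\rho(y-x)\,\nabla v(y)\nabla v(y)^\top.$$

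Near the boundary the convolutions use reflected values. For a positive semidefinite matrix $J$ we write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues and $\operatorname{coh}J=\lambda_1-\lambda_2$.

**Definition 1** A *rule* $\mathcal K$ assigns to every positive semidefinite $J$ a nonempty family $\mathcal K(J)$ of bodies. A tuple $K$ is *admissible* for $u$ if $K_x\in\mathcal K(J_x(u))$ for all $x$. An image $u$ is a *solution* if $u=S_f(K)$ for some $K$ admissible for $u$. For $\tau>0$, the rule $\tau\mathcal K$ is obtained by scaling all bodies by $\tau$.

For single-valued rules, (3) shows that this is the QVI of [8]. We admit families because eigenvectors are not unique. Non-existence in the sense of Definition 1 implies non-existence under every convention for choosing them.

We identify $E=\operatorname{span}(e_1,e_2)$ with $\mathbb C$ and write $v_E$ for the orthogonal projection of $v$ onto $E$. For symmetric $J$ let

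$$z(J):=J_{11}-J_{22}+2iJ_{12}.$$

Then $z(\mathrm{Id})=0$ and $z(vv^\top)=v_E^2$. For $d=2$ this gives $z(J)=\operatorname{coh}(J)\,v_1^2$, where $v_1$ is a unit eigenvector for $\lambda_1$. For a unit vector $r\in E$ we set

$$\mathcal R(r,a,b):=\{p\in E:\ |\langle p,r\rangle|\le a,\ |\langle p,ir\rangle|\le b\}.$$

The planar model of [8, Sect. 5.2.1] consists of the rectangles

$$\mathcal R\big(I(v_1,e_2,t),\ \beta-(\beta-\alpha)t,\ \beta\big),\qquad t=g(\operatorname{coh}J).\tag{4}$$

Here $0<\alpha\le\beta$, and $g:[0,\infty)\to[0,1]$ is continuous with $g(0)=0$ and $g=1$ on some half-line $[\nu,\infty)$. The unit vector $I(v,e_2,t)$ is obtained by turning $e_2$ towards $v$ through the fraction $t$ of the angle between them. We admit every choice of $v_1$, and both senses of rotation if $v_1=-e_2$.

## 3 Approach

### 3.1 Prior Work

The following results are closest to ours.

- Existence in [8, Prop. 1] follows from the theorem of Chan and Pang [3]. It assumes uniformly bounded convex sets with $0$ in their interior, whose projections depend continuously on the unknown. For uniformly bounded sets this is Hausdorff continuity. The sequel [10] keeps this hypothesis and proves uniqueness under a smallness condition independent of the image size. Its anisotropic example uses ellipses, which become discs at $\operatorname{coh}J=0$ and are not subject to our obstruction. Fixed points in the continuous domain are treated in [9].
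- The rectangles aligned with a multiple of the identity form a circle. Such a family is not acyclic, so the theorems of Kakutani and of Eilenberg and Montgomery [5] do not apply to it directly.
- Eigenvector fields are well known to wind around degenerate tensors, see e.g. [4]. Theorem 1(i) is an application of this fact.
- Our parity argument counts the single eigenbasis, up to order and signs, of a generic symmetric matrix. This idea underlies Rattray's theorem [12] in the proof given by Blagojević and Karasev [2, Thm. 1]. We adapt it to a QVI coupled with many tensors.

### 3.2 Continuous Steering

**Theorem 1** *Let $d=2$.*

*(i) Let $P$ be a continuous map from an affine space of images into the bodies that are parallelograms. Let $(u_\theta)_{0\le\theta\le2\pi}$ be a closed curve in this space. Then, for some $\theta$, the vector $e^{i\theta}$ bisects the angle between the outer normals of two adjacent sides of $P(u_\theta)$. In particular, it is normal to no side.*

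*(ii) Let $\alpha,\beta,g$ be as in (4). There is a bounded continuous single-valued rule $H$ whose bodies are polygons with at most six sides, such that $H(J)=\mathcal R(v_1,\alpha,\beta)$ whenever $g(\operatorname{coh}J)=1$.*

*Proof* (i) If parallelograms converge to a nondegenerate parallelogram, then their vertices converge, and so do their side normals. An affine space is simply connected. Hence there are continuous real functions $\varphi<\varphi'<\varphi+\pi$ on it such that $e^{i\varphi(u)}$ and $e^{i\varphi'(u)}$ are adjacent outer normals of $P(u)$. The continuous function

$$\theta\mapsto\theta-\tfrac12\big(\varphi(u_\theta)+\varphi'(u_\theta)\big)$$

increases by $2\pi$ between $\theta=0$ and $\theta=2\pi$, so it takes a value in $2\pi\mathbb Z$.

Part (ii) is proved in Appendix A.1. □

Apply (i) to the ramps $u_\theta(y)=C\langle e^{i\theta},y\rangle+c_\theta$, where $C$ is large and $c_\theta$ gives $u_\theta$ the mean of $f$. These images lie in $f+\operatorname{range}L$. At a pixel far from the boundary, model (4) assigns to $u_\theta$ a rectangle with side normal $e^{i\theta}$. So does the double-direction model [8, (60), (62)] for $\cos\theta\ne0$, and continuity would force the same at the two remaining angles. Neither model can therefore be continuous. The gap lies in [8, Lemma 4], which treats $v_1$ as a continuous function on $\{\operatorname{coh}>0\}$. Only the line $\mathbb Rv_1$ has this property.

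The rule in (ii) does satisfy the hypotheses of [8, Prop. 1].

### 3.3 Existence of Solutions

We let the constraint sets depend on a spectral decomposition of the tensor. The finite group of signed permutation matrices $P$ acts freely on pairs $(Q,A)$ of an orthogonal and a real diagonal matrix by $(Q,A)\mapsto(QP,P^\top AP)$. The quotient $\mathcal M$ is a smooth manifold without boundary. It has the same dimension as the space $\mathrm{Sym}_d$ of symmetric matrices, and

$$\pi:\mathcal M\to\mathrm{Sym}_d,\qquad\pi[Q,A]=QAQ^\top,$$

is smooth and proper.

**Theorem 2** *Let $G:\mathbb R^{nd}\to\mathbb R^{nd}$ and $B_x:\mathbb R^{nd}\to\mathrm{Sym}_d$, $x\in\Omega$, be continuous. Let $\mathcal D$ be a continuous map from $\mathbb R^{nd}\times\mathcal M^n$ into the nonempty compact convex subsets of a fixed ball in $\mathbb R^{nd}$. Then there is a pair $(p,\chi)$ with $\pi(\chi_x)=B_x(p)$ for all $x$ and*

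$$p\in\mathcal D(p,\chi),\qquad\langle G(p),q-p\rangle\ge0\quad\forall q\in\mathcal D(p,\chi).$$

If $\mathcal D$ does not depend on $\chi$, we recover [8, Prop. 1]. The proof rests on the following lemma, in which

$$X=\mathbb R^{nd}\times\mathcal M^n,\qquad Y=\mathbb R^{nd}\times\mathrm{Sym}_d^n,\qquad\Psi(p,\chi)=\big(p,(\pi(\chi_x))_x\big).$$

**Lemma 1** *Every bounded continuous map $\Phi:X\to Y$ agrees with $\Psi$ at some point.*

*Proof* Call $y\in Y$ generic if each of its matrix components has distinct eigenvalues. Generic points form an open dense set, and each has exactly one preimage under $\Psi$. They are regular values of $\Psi$. Indeed, after a rotation the differential of $\pi$ is

$$(S,A')\mapsto A'+SA-AS,$$

with $S$ skew-symmetric and $A'$ diagonal. The off-diagonal entries of the image are $(A_{ll}-A_{kk})S_{kl}$, so this map is bijective.

Suppose that $\Psi-\Phi$ has no zero. This map is proper, so it is bounded away from zero. After a uniform approximation we may assume that $\Phi$ is smooth and $|\Psi-\Phi|\ge\eta>0$.

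The map $\Gamma(t,\cdot)=\Psi-t\Phi$ is proper on $[0,1]\times X$. By Sard's theorem it has a generic regular value $y$ with $|y|<\eta$. This value has one preimage at $t=0$, where it is regular for $\Psi$, and none at $t=1$. Thus $\Gamma^{-1}(y)$ is a compact one-dimensional manifold with exactly one boundary point. This is impossible, see [11]. □

*Proof of Theorem 2* Let $U(p,\chi)$ be the orthogonal projection of $p-G(p)$ onto $\mathcal D(p,\chi)$. It is continuous and bounded, and hence so is $\Phi=(U,(B_x\circ U)_x)$. At a point with $\Psi=\Phi$ we have $p=U(p,\chi)$, which is the variational inequality, and $\pi(\chi_x)=B_x(p)$. □

### 3.4 Non-Existence of Solutions

Our negative results use the following condition. It holds for truncated discrete Gaussians of any standard deviations whose windows have the stated sizes.

**Assumption 1** The kernels $\kappa$ and $\rho$ are tensor products of one-dimensional kernels. They are positive on $[-s,s]^d$ and $[-m,m]^d$, respectively, and $s\ge2$, $m\ge s+3$.

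Put $\ell=m+s+1$, and consider the cubes $\Lambda_0=[-\ell,\ell]^d$ and $\Lambda=[-2\ell,2\ell]^d$ in $\mathbb Z^d$. The tensor $J_0(f-Lp)$ involves $p_x$ only for $x\in\Lambda_0$. For such $x$, the tensor $J_x(u)$ involves $u$ only on $\Lambda$. We write $\|\cdot\|_\Lambda$ for the maximum norm on $\Lambda$.

**Definition 2** A function $f^*:\Lambda\to\mathbb R$ is an *obstructing patch* for a rule if there is $\eta>0$ with the following property. Let a translate of $\Lambda$, which we identify with $\Lambda$, lie in the interior of any grid, and let $\|f-f^*\|_\Lambda\le\eta$. Then

$$\|S_f(K)-u\|_\Lambda>\eta\quad\text{for every image $u$ and every $K$ admissible for $u$.}$$

For such data there is no solution, whatever the values of $f$ outside the patch. Moreover, consecutive iterates of the fixed point iteration $u\mapsto S_f(K)$ always differ by more than $\eta$.

**Proposition 1** *Let Assumption 1 hold, and let $\mathcal K_\varepsilon$, $\varepsilon>0$, be rules whose bodies lie in one ball. Fix a positive definite diagonal matrix $J^*$ with $J^*_{11}=J^*_{22}$, vectors $\xi,p^*\in\mathbb R^d$, and $\omega\in\mathbb C$ with $|\omega|=1$. Suppose that all sequences $\varepsilon_j\to0$, $J^j$ and $K^j\in\mathcal K_{\varepsilon_j}(J^j)$ have the following properties.*

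*(A) If $J^j\to J$ and $J$ has distinct eigenvalues, then $K^j$ converges to a box $K(J)$ that depends only on $J$ and whose axes are eigenvectors of $J$.*

*(B) If $J^j=J^*+O(\varepsilon_j)$, $K^j\to K$ and $p\in\partial\sigma_K(\xi)$, then $p-p^*\in E$, and there is no $\gamma>0$ with*

$$z(J^j)/\varepsilon_j\to\gamma\,\omega\,(p-p^*).\tag{5}$$

*Then $\varepsilon\mathcal K_\varepsilon$ has an obstructing patch for every sufficiently small $\varepsilon$.*

The proof uses an image in which the dual variable at one pixel acts on the structure tensor at that pixel in a prescribed way, while all neighbouring pixels are nondegenerate. It is constructed in Appendix A.2.

**Lemma 2** *Under Assumption 1, for $J^*,\xi,\omega$ as above there are $w:\mathbb Z^d\to\mathbb R$ and $\gamma>0$ such that*

*(a) $J_0(w)=J^*$ and $\nabla w(0)=\xi$;*

*(b) the derivative of $J_0$ satisfies $z\big(J_0'(w)[L(q\delta_0)]\big)=-\gamma\omega q$ for all $q\in E$;*

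*(c) for $x\in\Lambda_0\setminus\{0\}$, the tensor $J_x(w)$ has distinct eigenvalues, and none of its eigenvectors is orthogonal to $\nabla w(x)$.*

*Proof of Proposition 1* Let $x\in\Lambda_0\setminus\{0\}$. By (c), the face of the box $K(J_x(w))$ in direction $\nabla w(x)$ is a single vertex $\bar p_x$. Put $\bar p_0=p^*$ and $\bar p_x=0$ outside $\Lambda_0$. We claim that

$$f_\varepsilon:=w+\varepsilon L\bar p$$

is an obstructing patch with $\eta=\varepsilon^2$ for all small $\varepsilon$.

Otherwise there are $\varepsilon_j\to0$, grids, data $f^j$, images $u^j$ and bodies $K^j_x\in\mathcal K_{\varepsilon_j}(J_x(u^j))$ such that $\hat u^j:=S_{f^j}(\varepsilon_jK^j)$ satisfies

$$\|f^j-f_{\varepsilon_j}\|_\Lambda\le\varepsilon_j^2,\qquad\|\hat u^j-u^j\|_\Lambda\le\varepsilon_j^2.$$

By (2), $\hat u^j=f^j-\varepsilon_jLp^j$ with $p^j_x\in\partial\sigma_{K^j_x}(\nabla\hat u^j(x))$. Therefore

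$$u^j=w-\varepsilon_jL(p^j-\bar p)+O(\varepsilon_j^2)\quad\text{on }\Lambda.\tag{6}$$

The vectors $p^j_x$ are uniformly bounded, so $u^j$ and $\hat u^j$ converge to $w$ on $\Lambda$. By (A) and (1), $p^j_x\to\bar p_x$ for every $x\in\Lambda_0\setminus\{0\}$. Along a subsequence, $K^j_0\to K$ and $p^j_0\to p$, and (1) gives $p\in\partial\sigma_K(\xi)$.

Inserting (6) into the quadratic map $J_0$ yields

$$J_0(u^j)=J^*-\varepsilon_jJ_0'(w)\big[L((p-p^*)\delta_0)\big]+o(\varepsilon_j).$$

The first part of (B) shows that $p-p^*\in E$. Since $z(J^*)=0$, property (b) now gives (5) for $J^j=J_0(u^j)$. This contradicts the second part of (B). □

## 4 Applications

In both applications, condition (B) reduces to an elementary property of rectangles.

**Lemma 3** *Let $0<a<c<b$, let $r,\omega\in\mathbb C$ be unit vectors, and let $p\in\partial\sigma_{\mathcal R(r,a,b)}(\omega)$. Then $\omega(p-c\omega)\ne tr^2$ for all $t\ge0$.*

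*Proof* Write $r\bar\omega=e^{i\theta}$. If equality holds, then

$$\bar rp=ce^{-i\theta}+te^{i\theta}=(c+t)\cos\theta-i(c-t)\sin\theta.$$

This point maximizes the scalar product with $\bar r\omega=\cos\theta-i\sin\theta$ over $[-a,a]\times[-b,b]$. If $\sin\theta\ne0$, it follows that $(c-t)|\sin\theta|=b$, contradicting $c<b$. If $\sin\theta=0$, it follows that $c+t=a$, contradicting $a<c$. □

### 4.1 Rectangles with an Interpolated Direction

The next theorem requires no regularity of the rule. Within its class, a rule that is solvable for all data must use, up to closure, every orientation at every aspect ratio.

**Theorem 3** *Let $d=2$, let Assumption 1 hold, and let $0<\alpha<\beta$. Let $\mathcal K$ be a rule whose bodies belong to*

$$\mathcal F:=\{\mathcal R(r,a,\beta):\ |r|=1,\ \alpha\le a\le\beta\},$$

*and suppose that, for some $\nu>0$, $\mathcal K(J)=\{\mathcal R(v_1,\alpha,\beta)\}$ whenever $\operatorname{coh}J\ge\nu$. If the bodies used by $\mathcal K$ are not dense in $\mathcal F$, then $\mathcal K$ has an obstructing patch. In particular, model (4) has an obstructing patch for all $\alpha<\beta$ and all $g$ as specified there.*

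*Proof* Choose $\mathcal R(\omega,c,\beta)\in\mathcal F$ outside the closure of the bodies used. This is an open condition, so we may assume $\alpha<c<\beta$.

Put $\mathcal K_\varepsilon(J):=\mathcal K(J/\varepsilon^2)$. We have $S_{\varepsilon f}(\varepsilon K)=\varepsilon S_f(K)$ and $J_x(\varepsilon u)=\varepsilon^2J_x(u)$. Hence an obstructing patch for $\varepsilon\mathcal K_\varepsilon$, divided by $\varepsilon$, is one for $\mathcal K$. We apply Proposition 1 with this $\omega$ and

$$J^*=\mathrm{Id},\qquad\xi=\omega,\qquad p^*=c\omega.$$

In the situation of (A), $\operatorname{coh}(J^j/\varepsilon_j^2)\to\infty$, so (A) holds with $K(J)=\mathcal R(v_1,\alpha,\beta)$.

In the situation of (B), the limit $K=\mathcal R(r,a,\beta)$ belongs to $\mathcal F$. We first show that $p\ne p^*$. If $r\ne\pm\omega$, then every point $p$ of $\partial\sigma_K(\omega)$ has $|\langle p,ir\rangle|=\beta>|p^*|$. If $r=\pm\omega$, then $p=p^*$ forces $a=c$ and $K=\mathcal R(\omega,c,\beta)$, which was excluded.

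Now suppose that (5) holds. Its limit is nonzero, so

$$\operatorname{coh}(J^j/\varepsilon_j^2)=|z(J^j)|/\varepsilon_j^2\to\infty.$$

For large $j$ we thus have $K^j=\mathcal R(r_j,\alpha,\beta)$ with $r_j^2=z(J^j)/|z(J^j)|$. If $r$ is a limit point of $(r_j)$, then $K=\mathcal R(r,\alpha,\beta)$, and $\omega(p-c\omega)$ is a positive multiple of $r^2$. This contradicts Lemma 3 and proves (B).

Finally, in model (4) the angle between $I(v_1,e_2,t)$ and $e_2$ is at most $\pi t$. A sequence of its rectangles converging to $\mathcal R(e_1,\beta-(\beta-\alpha)/4,\beta)$ would have $t\to1/4$, while this angle would tend to $\pi/2$. Hence the rectangles of (4) are not dense in $\mathcal F$. □

The theorem also covers the rule that switches to a fixed square when the coherence falls below a threshold.

### 4.2 Aligned Boxes

Let $a_1,\dots,a_d$ be bounded, positive, continuous functions on $\{\lambda_1\ge\dots\ge\lambda_d\ge0\}$. The *aligned box rule* assigns to a tensor $J$ with eigenvalues $\lambda$ the boxes

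$$\{p\in\mathbb R^d:\ |\langle p,v_k\rangle|\le a_k(\lambda),\ k=1,\dots,d\},\tag{7}$$

where $(v_k)$ is any orthonormal basis with $Jv_k=\lambda_kv_k$. If the eigenvalues are distinct, this is a single box. At the other tensors, (7) consists exactly of the limits of these uniquely determined boxes.

**Theorem 4** *Let $d\ge2$, let $\mathcal K$ be the aligned box rule, and consider the condition*

$$\lambda_k=\lambda_{k+1}\ \Longrightarrow\ a_k(\lambda)=a_{k+1}(\lambda),\qquad k=1,\dots,d-1.\tag{8}$$

*(i) If (8) holds, then $\tau\mathcal K$ has a solution for every $\tau>0$, every grid and all data.*

*(ii) If (8) fails and Assumption 1 holds, then $\tau\mathcal K$ has an obstructing patch for every sufficiently small $\tau>0$.*

*Proof* (i) Represent $\chi\in\mathcal M$ by an orthonormal basis $(v_k)$ and eigenvalues $\lambda$ in decreasing order. Let $K(\chi)$ be the box (7), with negative eigenvalues replaced by zero. Two ordered representatives differ by signs and by permutations among equal eigenvalues, so $K(\chi)$ is well defined by (8).

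If $\chi^j\to\chi$, then ordered representatives of $\chi^j$ form a bounded sequence, and each of their limit points is an ordered representative of $\chi$. Hence $K$ is continuous on $\mathcal M$. We apply Theorem 2 with

$$G(p)=L^\top(Lp-f),\qquad B_x(p)=J_x(f-Lp),\qquad\mathcal D(p,\chi)=\prod_x\tau K(\chi_x).$$

By (3), $u=f-Lp$ is a solution.

(ii) Choose $\lambda^*$ and $k$ with $\lambda^*_k=\lambda^*_{k+1}=:\mu$ and

$$a:=a_k(\lambda^*)\ne b:=a_{k+1}(\lambda^*).$$

By continuity we may assume that $\lambda^*$ is positive and has no other equal entries. Let $J^*=\operatorname{diag}(\mu,\mu,\mu_3,\dots,\mu_d)$ have the eigenvalues $\lambda^*$. For $l\ge3$, let $h_l$ be the half-width that (7) assigns to $\mu_l$. We apply Proposition 1 with $\mathcal K_\varepsilon=\mathcal K$, $c=(a+b)/2$ and

$$\xi=e_1+\sum_{l\ge3}e_l,\qquad p^*=ce_1+\sum_{l\ge3}h_le_l,\qquad\omega=\operatorname{sign}(b-a).$$

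Condition (A) follows from the continuity of simple eigenspaces.

For (B), let $\lambda^j_l$ and $v^j_l$ be the eigenvalues and eigenvectors defining $K^j$. Along a subsequence the bases converge, and $v^j_k\to r\in E$. Then

$$K=\mathcal R(r,a,b)\times\prod_{l\ge3}[-h_l,h_l].$$

Consequently $p-p^*=p_E-c\in E$ and $p_E\in\partial\sigma_{\mathcal R(r,a,b)}(1)$.

For $l\notin\{k,k+1\}$, projecting $(J^*-\lambda^j_l\mathrm{Id})v^j_l=O(\varepsilon_j)$ onto $E$ gives $(v^j_l)_E=O(\varepsilon_j)$, because $\lambda^j_l$ stays away from $\mu$. Using $z(\mathrm{Id})=0$, we obtain

$$z(J^j)=\sum_l(\lambda^j_l-\lambda^j_{k+1})(v^j_l)_E^2=(\lambda^j_k-\lambda^j_{k+1})(v^j_k)_E^2+O(\varepsilon_j^2).$$

Thus (5) would imply $\omega(p_E-c)=tr^2$ for some $t\ge0$.

If $a<b$, this reads $p_E-c=tr^2$ and contradicts Lemma 3 for the direction $1$. If $a>b$, it reads $p_E-c=t(ir)^2$ and contradicts the same lemma for $\mathcal R(ir,b,a)=\mathcal R(r,a,b)$. □

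In particular, replacing $I(v_1,e_2,t)$ by $v_1$ in (4) gives a model that is solvable for all data, since $g(0)=0$ is condition (8). The interpolation was introduced to secure existence, but it is the cause of non-existence.

### 4.3 Noisy Data

**Corollary 1** *Consider a rule with an obstructing patch, for instance model (4) with $\alpha<\beta$ under Assumption 1. Let $f$ be an image with values in $[-C,C]$ plus independent centered Gaussian noise of variance $\varsigma^2>0$. There is $c>0$, depending only on the rule, the kernels, $C$ and $\varsigma$, such that for all large $N$, with probability at least $1-e^{-cn}$,*

$$\|S_f(K)-u\|_2^2\ge cn\quad\text{for every $u$ and every $K$ admissible for $u$.}$$

*In particular, a solution exists with probability at most $e^{-cn}$.*

*Proof* For large $N$, the interior of the grid contains $k\ge c_1n$ disjoint translates of $\Lambda$, with $c_1>0$ independent of $N$. The events $\|f-f^*\|_\Lambda\le\eta$ on these translates are independent. Their probabilities have a common lower bound $q>0$. By Chernoff's inequality, at least $qk/2$ of them occur with probability at least $1-e^{-qk/8}$. Each contributes more than $\eta^2$ to the squared norm. □

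The constant $c$ obtained in this way may be extremely small. The corollary is asymptotic and does not predict how often solutions fail to exist at practical image sizes.

## 5 Conclusion

An existence theory based on continuity covers edge-following hexagons, but not rectangles or parallelograms. Under Assumption 1, the interpolated rectangle model with unequal side parameters has open sets of unsolvable data. Under the same assumption, aligned boxes are solvable for all data and strengths exactly when (8) holds.

The existence result leaves the eigenbasis at multiple eigenvalues free. We do not claim it for a convention fixed in advance, and its proof provides no efficient algorithm. For the double-direction model of [8] we have disproved continuity, but its solvability remains open.

## A Appendix

### A.1 Continuously Varying Hexagons

We use a theorem of Carathéodory [6, Sect. 4.1]: for every nonzero $(c_1,c_2,c_3)\in\mathbb C^3$ there is a unique positive measure $\mu$ on the unit circle with at most three atoms such that $\int\zeta^k\,d\mu(\zeta)=c_k$ for $k=1,2,3$.

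This measure depends continuously on its moments. Indeed, let $c_0$ be its mass and $c_{-k}=\bar c_k$. The matrix $(c_{j-k})_{j,k=0}^3$ has rank at most three, so Gershgorin's theorem gives $c_0\le2(|c_1|+|c_2|+|c_3|)$. A weak limit of measures with at most three atoms again has at most three atoms. Weak continuity now follows from compactness and uniqueness.

*Proof of Theorem 1(ii)* With $t=g(\operatorname{coh}J)$ and $\zeta=v_1^2$, put

$$c_1=t(\alpha-\beta)\zeta,\qquad c_2=t(\alpha+\beta)\zeta^2,\qquad c_3=t(\alpha-\beta)\zeta^3+2(1-t)\beta.$$

These are bounded continuous functions of $J$, because $g(0)=0$. They never vanish simultaneously. Let $\mu=\sum_kw_k\delta_{\zeta_k}$ be the associated measure, and define the Minkowski sum

$$H(J):=\sum_kw_k\big[-\sqrt{\zeta_k},\sqrt{\zeta_k}\big].$$

Its support function is $\xi\mapsto\int|\langle\xi,\sqrt{\zeta'}\rangle|\,d\mu(\zeta')$. Hence $H$ is bounded and continuous.

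A measure with a single atom has $|c_1|=|c_2|=|c_3|$. Here $|c_1|<|c_2|$ if $t>0$, and $c_1=0\ne c_3$ if $t=0$. Thus $\mu$ has two or three atoms, and $H(J)$ is a nondegenerate parallelogram or hexagon. For $t=1$, uniqueness gives $\mu=\alpha\delta_\zeta+\beta\delta_{-\zeta}$, so $H(J)=\mathcal R(v_1,\alpha,\beta)$. □

### A.2 Construction of the Test Image

*Proof of Lemma 2* We first construct the smoothed image $v=\kappa*w$ and then recover $w$. Let $W=[-m,m]^d$.

*Step 1: the derivative.* Put $D=\partial_1+i\partial_2$ and

$$\phi_k:=\kappa*L(e_k\delta_0)=\kappa(\cdot-e_k)-\kappa,\qquad k=1,2.$$

The left-hand side of (b) for $q=e_k$ is

$$b_k(v):=2\sum_{y\in W}\rho(y)\,Dv(y)\,D\phi_k(y).$$

This is real-linear in $v$, and $D\delta_y=\delta_{y-e_1}+i\delta_{y-e_2}-(1+i)\delta_y$. We consider points whose coordinates beyond the second vanish.

If $y_1=s+2$, the supports of $\phi_1$ and $\phi_2$ give $b_2(\delta_y)=0$ and

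$$b_1(\delta_y)=2\rho(y-e_1)\Big(-\kappa(s,y_2)+i\big(\kappa(s,y_2+1)-\kappa(s,y_2)\big)\Big).$$

For $y_2=-s-1$ and $y_2=s$, these values are nonzero real multiples of $i$ and $1+i$.

Similarly, for $y=(-s-1,s+2)$ and $y=(s,s+2)$ we have $b_1(\delta_y)=0$, while $b_2(\delta_y)$ is a nonzero real multiple of $i$ and of $i(1+i)$, respectively. Hence a real combination $v^0$ of these four impulses satisfies $b_k(v^0)=-\omega e_k$ for $k=1,2$.

*Step 2: the tensor at the origin.* If $y\in W$ and $y_k=m$, then

$$(\nabla\delta_{y+e_k})|_W=e_k\delta_y.\tag{9}$$

At every such $y$ the gradients of $v^0$, $\phi_1$ and $\phi_2$ vanish, since $m\ge s+3$. By adding impulses as in (9) to $\gamma v^0$, we can therefore prescribe

$$\nabla v(me_k)\in\mathbb Re_k,\qquad\nabla v(me_k+me_l)\in\operatorname{span}(e_k,e_l)\quad(k<l)$$

arbitrarily. This changes neither the other gradients in $W$ nor $b_1,b_2$.

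For small $\gamma>0$, the matrix $A=J^*-\gamma^2T_0(v^0)$ is diagonally dominant with positive diagonal. Choosing the signs according to those of $A_{kl}$, we have

$$A=\sum_{k<l}|A_{kl}|(e_k\pm e_l)(e_k\pm e_l)^\top+\sum_k\Big(A_{kk}-\sum_{l\ne k}|A_{kl}|\Big)e_ke_k^\top.$$

Each term is realized by one of the free gradients. We obtain $v$ with $T_0(v)=J^*$ and $b_k(v)=-\gamma\omega e_k$.

*Step 3: the neighbouring tensors.* Let $x\in\Lambda_0\setminus\{0\}$. Choose $k$ with $x_k<0$ if possible, and with $x_k>0$ otherwise. For $l\ne k$ put

$$y^l:=x+\operatorname{sign}(x_k)\,me_k+(m+1)e_l.$$

In the first case $y^l$ has a coordinate below $-m$. In the second it has two coordinates above $m$. In both cases $\nabla\delta_{y^l}$ vanishes on $W$.

By (9), translated by $x$, the function $\psi=\sum_{l\ne k}t_l\delta_{y^l}$ satisfies

$$T_x(\psi)=\sum_{l\ne k}\rho(y^l-e_l-x)\,t_l^2\,e_le_l^\top.$$

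For suitable $t_l$ this matrix has distinct eigenvalues. The same then holds for $T_x(v+t\psi)$ with large $t$, since $t^{-2}T_x(v+t\psi)\to T_x(\psi)$.

Let $V$ be the span of all these impulses, as $x$ ranges over $\Lambda_0\setminus\{0\}$. On $v+V$ the quantities $T_0,b_1,b_2$ are constant. For each $x$, the discriminant of the characteristic polynomial of $T_x$ is a nonzero polynomial on $v+V$. We replace $v$ by a point at which none of these finitely many polynomials vanishes.

*Step 4: the gradients.* Convolution with a one-dimensional factor of $\kappa$ defines a linear recurrence with nonzero extreme coefficients. It can be solved on $\mathbb Z$ for any right-hand side, with $2s\ge4$ consecutive values prescribed. Solving along each axis in turn gives a function $w$ with $\kappa*w=v$.

Let $\Delta=\{0,e_1,\dots,e_d\}$ and $x\ne0$. We claim that a function $h$ with $\kappa*h=0$ can take arbitrary values on $\Delta\cup(x+\Delta)$. If $|x_2|\ge2$, every line parallel to $e_1$ meets this set within two consecutive points. If $|x_2|\le1$, every line parallel to $e_2$ meets it within three consecutive points. Solving the homogeneous recurrence separately on each line of the respective family proves the claim.

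The sets $\Delta$ and $x+\Delta$ have at most one point in common. Hence $\nabla h(0)$ and $\nabla h(x)$ can be prescribed independently. It follows that the affine space

$$\{w:\ \kappa*w=v,\ \nabla w(0)=\xi\}$$

is nonempty, and that $w\mapsto\langle r,\nabla w(x)\rangle$ is nonconstant on it for every $x\ne0$ and $r\ne0$. Let $x$ range over $\Lambda_0\setminus\{0\}$ and $r$ over an eigenbasis of $T_x(v)$. Any $w$ outside the resulting finitely many hyperplanes satisfies (a), (b) and (c). □

## References

1. Berkels, B., Burger, M., Droske, M., Nemitz, O., Rumpf, M.: Cartoon extraction based on anisotropic image classification. In: Vision, Modeling, and Visualization, pp. 293–300 (2006)
2. Blagojević, P.V.M., Karasev, R.: Extensions of theorems of Rattray and Makeev. arXiv:1011.0869
3. Chan, D., Pang, J.S.: The generalized quasi-variational inequality problem. Math. Oper. Res. **7**(2), 211–222 (1982)
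4. Delmarcelle, T., Hesselink, L.: The topology of symmetric, second-order tensor fields. In: Proc. IEEE Visualization (1994)
5. Eilenberg, S., Montgomery, D.: Fixed point theorems for multi-valued transformations. Amer. J. Math. **68**, 214–222 (1946)
6. Grenander, U., Szegő, G.: Toeplitz Forms and Their Applications. University of California Press (1958)
7. Lenzen, F., Becker, F., Lellmann, J., Petra, S., Schnörr, C.: Variational image denoising with adaptive constraint sets. In: Scale Space and Variational Methods in Computer Vision. Springer (2011)
8. Lenzen, F., Becker, F., Lellmann, J., Petra, S., Schnörr, C.: A class of quasi-variational inequalities for adaptive image denoising and decomposition. Comput. Optim. Appl. **54**, 371–398 (2013)
9. Lenzen, F., Berger, J.: Solution-driven adaptive total variation regularization. In: Scale Space and Variational Methods in Computer Vision. Springer (2015)
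10. Lenzen, F., Lellmann, J., Becker, F., Schnörr, C.: Solving quasi-variational inequalities for image restoration with adaptive constraint sets. SIAM J. Imaging Sci. **7**(4), 2139–2174 (2014)
11. Milnor, J.: Topology from the Differentiable Viewpoint. University Press of Virginia (1965)
12. Rattray, B.A.: An antipodal-point, orthogonal-point theorem. Ann. of Math. **60**, 502–512 (1954)
13. Rudin, L., Osher, S., Fatemi, E.: Nonlinear total variation based noise removal algorithms. Physica D **60**, 259–268 (1992)
14. Steidl, G., Teuber, T.: Anisotropic smoothing using double orientations. In: Scale Space and Variational Methods in Computer Vision, pp. 477–489 (2009)
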